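# A Short Proof that Pivots Suffice for Planning with TGP-Style Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with concurrent, durative actions must decide when actions may start. Mausam and Weld (2008) showed that, for non-interruptible TGP-style actions, nothing is lost by starting them only at *pivots*: time zero and the times at which some action might terminate. Their proof shifts an action by one time unit and examines twelve cases. We give a direct proof that uses one rule and one induction. The rule replays a given policy, starting each action once the observations that preceded it have arrived. The resulting history-dependent policy acts only at pivots and, in every scenario, performs the same actions with the same outcomes, none of them later. Effects may be stochastic and correlated with durations. Durations may be real-valued, with a duration counted as possible when it lies in the support of its distribution.

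## 1. Introduction

State-space temporal planners keep their search manageable by starting actions only at selected times, called *decision epochs*. When durations are uncertain, it is not enough to select the times at which actions actually end. Consider a rover whose data upload takes either two minutes or nine. If the upload is still running after two minutes, the rover has learned something and may want to change course, although nothing has terminated.

Mausam and Weld (2008, Theorem 6) showed that, for TGP-style actions, it is enough to select the times at which actions *might* end. They argue by contradiction. They choose an extremal optimal plan, move one action a unit earlier, and check twelve ways in which that action can meet another.

This paper proves the theorem by simulation. A new policy runs the old one on a private clock, and advances that clock as far as its observations allow. It waits only for observations, and observations arrive only at pivots. The argument needs no case analysis, time grid or extremal choice, and it does not assume that an optimal policy exists.

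Section 2 fixes the model. Section 3 contains the proof and its consequences. Section 4 discusses earlier work, and Section 5 concludes.

## 2. Background

We use the model of Mausam and Weld (2008, Sections 3.2 and 4), whose action semantics come from the TGP planner (Smith & Weld, 1999).

### 2.1 TGP-Style Actions

A problem has finitely many world states, described by state variables, together with a start state $s_0$, a goal set $\mathcal G$ and finitely many actions. An action has a precondition and a joint distribution over its *duration* $d\in(0,\infty)$ and its *effect* $e$, an assignment to some of the variables. This distribution may depend on the values that certain variables, the action's *conditioning features*, have when it starts. Each start makes a fresh draw. There are no exogenous events.

**Assumption 1** *An action started at time $t$ runs without interruption throughout $[t,t+d)$. Its termination is observed at $t+d$, and only then can its effect be observed or used.*

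Call two actions *compatible* if they are distinct and not mutex. We need only two parts of the definition of mutex. For compatible actions:

- **(M1)** The effects of one commute with the effects of the other.
- **(M2)** No effect of one falsifies the precondition of the other or changes its conditioning features.

**Assumption 2** *Starting an action is* legal *exactly when its precondition holds in the current state and it is compatible with every running action.*

The *current state* results from applying to $s_0$ the effects of the terminated actions. We apply them in the order in which the actions started. By (M1), this gives the same state as the order of termination, since two actions on which the orders disagree must overlap.

An execution *succeeds* if it starts finitely many actions and its state, once all have terminated, lies in $\mathcal G$. Its *make-span* is then the last termination time, or 0 if there are no actions. Any other execution has infinite make-span.

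### 2.2 Pivots

When an action starts, the agent knows its set $D$ of *possible durations*. This is the support of the duration distribution, and so it is closed. For finitely-valued or integer-valued durations, $D$ consists of the values of positive probability.

**Definition 1** *An action with actual duration $d$ issues a* report *at each age $\delta\in D$ with $0<\delta\le d$. The report is "not yet" if $\delta<d$, and "done, with effect $e$" if $\delta=d$. A* pivot *is time 0 or the time of a report.*

Reports merely record what the agent observes under Assumption 1. A positive time is a pivot exactly when an action that has not ended earlier might end then. If the unused possible durations of finished actions are also counted, there are more pivots and our results still hold.

### 2.3 Policies

We number actions in the order in which they start. Several may start at the same time.

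**Definition 2** *The* history *$H_j(u)$ consists of the time $u$, the first $j-1$ actions with their start times, and the reports that these actions have issued by time $u$. A* policy *$\pi$ maps each history to an action or to "wait". With $t_0=0$, its $j$-th start time $t_j$ is the first $u\ge t_{j-1}$ at which $\pi(H_j(u))$ is an action, and $a_j$ is that action. If $\pi$ waits forever, there is no $j$-th action.*

As usual, policies must have well-defined executions: the first times exist, the $a_j$ and $t_j$ are random variables, and all starts are legal.

To compare two policies, we give them the same randomness. A *scenario* is a sequence $\omega_1,\omega_2,\ldots$ of independent uniform random numbers. A fixed sampler computes the duration $d_j\in D_j$ and the effect $e_j$ of the $j$-th action from $a_j$, the values of its conditioning features, and $\omega_j$. Since $\omega_j$ is independent of everything before the $j$-th start, each policy has its correct distribution of executions. For a randomized policy, the scenario also includes its coin flips.

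## 3. Restricting Decision Epochs to Pivots

### 3.1 Replaying a Policy

**Theorem 1** *In the TGP-style model of Section 2, for every policy $\pi$ there is a policy $\pi'$ that starts actions only at pivots of its own execution and has the following property. In every scenario, $\pi'$ starts the same sequence of actions as $\pi$, with the same durations and effects, and starts each of them no later.*

**Proof:** Whenever $\pi'$ starts an action $a_i$, at a time we call $t'_i$, it stores a *nominal* start time $t_i$. Put $t_0=t'_0=0$. The report that $a_i$ issues at age $\delta$ receives the *stamp* $t_i+\delta$.

After $j-1$ starts, call $u$ *covered* if all reports of $a_1,\ldots,a_{j-1}$ with stamp at most $u$ have arrived. The agent can tell whether this is so. At time $t$, it holds exactly when

$$D_i\cap(\,t-t'_i,\;u-t_i\,]=\emptyset\quad\text{for every running } a_i. \tag{1}$$

Indeed, the age of a missing report lies in this intersection. Conversely, if $\delta$ lies in it, then the report at age $\min(\delta,d_i)$ is missing.

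For covered $u\ge t_{j-1}$, the agent can therefore assemble a nominal history $H_j(u)$ from the nominal start times and the reports stamped at most $u$. Define $\pi'$ by one rule:

> As soon as $\pi(H_j(u))$ is an action for some covered $u\ge t_{j-1}$, take the least such $u$, start that action, and store $t_j=u$.

Fix a scenario and use induction on $j$. Suppose that the first $j-1$ starts of $\pi'$ are legal, occur at pivots, and agree with those of $\pi$ in action, conditioning values, duration and effect. Suppose also that each stored $t_i$ is the start time under $\pi$, and that $t'_i\le t_i$.

The nominal histories are then the true histories of $\pi$. If $\pi$ has no $j$-th action, the rule never fires. Otherwise, since every time below a covered time is covered, the rule fires as soon as $\pi$'s start time $t_j$ is covered, and it selects $t_j$ and $a_j$. Thus

$$t'_j=\max\Big(\{t'_{j-1}\}\cup\{\,t'_i+\delta \;:\; i<j,\ a_i \text{ reports at age } \delta,\ t_i+\delta\le t_j\,\}\Big). \tag{2}$$

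The maximum exists because each $D_i$ is closed, and the formula shows that $t'_j$ is a random variable. Every term in Equation 2 is a pivot, and every term is at most $t_j$ because $t'_i\le t_i$. Hence $t'_j$ is a pivot and $t'_j\le t_j$.

It remains to check that this start is legal and has the same result. Let $R$ consist of those $a_i$, $i<j$, that are running under $\pi$ at $t_j$. Each member of $R$ runs during all the later starts up to and including that of $a_j$, so it is compatible with all those actions. Every earlier action outside $R$ has its "done" report stamped at most $t_j$. By Equation 2, it has terminated under $\pi'$ by $t'_j$. So every action running under $\pi'$ belongs to $R$ and is compatible with $a_j$.

For the same reason, the state $X'$ of $\pi'$ at $t'_j$ is built from the same effects as the state $X$ of $\pi$ at $t_j$, together with the effects of some members of $R$. By (M1), these extra effects can be applied last. By (M2), the precondition of $a_j$ therefore holds in $X'$, and its conditioning features have the same values as in $X$. The start is legal, and $\omega_j$ gives it the same duration and effect. $\square$

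**Example:** Let $a$, $b$ and $c$ be pairwise compatible, where $a$ lasts 4 or 9 units and $b$ lasts 2. Suppose that $\pi$ starts $a$ at time 0 and $b$ at time 3. At time 6 it starts $c$, provided that $a$ is still running and $b$ has succeeded.

Once $\pi'$ has started $a$, every $u<4$ is covered, so it also starts $b$ at time 0. The report of $b$ arrives at time 2 with stamp 5. Time 6 is not yet covered, because $a$ still owes a report with stamp 4. If that report is "not yet" and $b$ has succeeded, then $\pi'$ starts $c$ at time 4. The two reports have arrived in the opposite order, and $c$ starts at a pivot where nothing terminates. $\square$

### 3.2 Completeness and Optimality

Theorem 6 of Mausam and Weld follows at once, along with its extension to resource costs.

**Corollary 2** *In the model of Section 2, restricting decision epochs to pivots preserves completeness and optimality. That is, for every policy there is one that starts actions only at pivots, succeeds with at least the same probability, and has no greater expected cost. The cost may be the make-span, or the make-span plus nonnegative resource charges determined by each action, its duration and its effect.*

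**Proof:** In every scenario, $\pi$ and $\pi'$ apply the same sequence of effects and incur the same charges. Also, $t'_j+d_j\le t_j+d_j$ for every $j$. So $\pi'$ succeeds whenever $\pi$ does, at no greater cost. Now take expectations. $\square$

If goals are absorbing, we stop $\pi'$ the first time it is in a goal state with nothing running. This can only lower its cost. If durations are deterministic, every report is a termination, so actions need start only at time 0 or when another action ends. This recovers Corollary 7 of Mausam and Weld.

### 3.3 Stationary Policies

The policy $\pi'$ uses its history. In the discrete setting of Mausam and Weld's planners, this memory can be removed. For this step alone we cite an outside result: an MDP with finitely many states and actions and nonnegative costs has a deterministic stationary policy that minimizes expected total cost among all history-dependent randomized policies (Strauch, 1966).

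**Corollary 3** *Suppose also that durations are bounded integers. Then the minimum expected make-span over all policies is attained by one that acts only at pivots, and whose decision at a pivot depends only on the world state $X$ and the set $Y$ of running actions with their ages.*

**Proof:** If actions start only at pivots, all pivots are integers, so only finitely many pairs $\langle X,Y\rangle$ occur at pivots. By (M2), the conditioning features of a running action still have their starting values in $X$. Hence these pairs are the states of a finite MDP. A decision is a legal, possibly empty, set of actions to start, and its cost is the time to the next pivot.

Make $\langle X,\emptyset\rangle$ absorbing and free when $X\in\mathcal G$. When $X\notin\mathcal G$, let the empty decision in $\langle X,\emptyset\rangle$ lead to an absorbing state that costs 1 per step. Total cost then equals make-span. This MDP has an optimal stationary policy, which by Corollary 2 is optimal among all policies. $\square$

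## 4. Related Work

### 4.1 Comparison with the Original Proof

The theorem and the notion of a pivot are due to Mausam and Weld (2008). Their appendix contains the only earlier proof we know for this planning model. It moves an action from $t$ to $t-1$ and considers the actions that start, continue or end at each of four time points.

The unit shift presupposes an integer time grid. A shift also moves the pivots of the shifted action, so a later start may cease to be at a pivot and need shifting in turn. In the present proof, Equation 2 places each action once, at a pivot of the new execution, even when executions are unbounded in length. One observation replaces the twelve cases: whatever has finished before a start under $\pi$ has also finished before that start under $\pi'$.

### 4.2 Deterministic, Concurrent, Durative Actions

Rescheduling a fixed plan as early as its ordering constraints permit is a classical technique. See Bäckström (1998) on reordering plans, and Cushing, Kambhampati, Mausam, and Weld (2007) and Cushing (2012) on the completeness of decision-epoch planners. Equation 2 is an earliest-start recurrence of this kind. To make it work for policies, we count "not yet" reports as predecessors, and we use Equation 1 to follow the recurrence without knowledge of the future.

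### 4.3 Stochastic Scheduling

Our notion of a policy follows the non-anticipative strategies of Möhring, Radermacher, and Weiss (1984). For a fixed set of jobs on parallel machines with finite discrete distributions, Moseley, Pruhs, Uetz, and Zhou (2026, Fact 1) record the analogous fact that deliberate idleness may be assumed to last until the next possible completion.

Antoniadis, Hoeksma, Schewior, and Uetz (2025) transform a policy while keeping enough information to simulate it. Closest to our construction is that of Hwang (2026, Lemma 4.2), who compresses a policy by starting its jobs in the same order as early as possible, and compares start times by induction. Both papers treat Bernoulli jobs, whose durations are revealed when they start. In our setting information arrives while actions run, which is why the covering test is needed.

### 4.4 Distributed Simulation

Advancing a simulated clock only when no message with an earlier stamp can still arrive is the principle of conservative distributed simulation (Chandy & Misra, 1979). The covering test applies that principle, with "not yet" reports in the role of null messages.

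## 5. Conclusions

This paper makes two contributions for non-interruptible TGP-style actions:

1. It proves the pivot theorem of Mausam and Weld with one replay rule and one induction, using only the definitions of the model.
2. It shows that the comparison holds action by action in every scenario, for real start times and arbitrary distributions of positive durations, with pivots defined by the supports of those distributions.

The replay rule may act on a "not yet" report. It therefore does not address Mausam and Weld's Conjecture 8, that actual terminations suffice under additional assumptions on the durations.
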